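# Second-Order Consistent Surrogate Losses for Adversarially Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate loss that is calibrated for adversarially robust linear classification has to be nonconvex. Calibration does not imply consistency, however, and it does not tell us whether the nonconvex risk can be minimized. We address both issues when the class-conditional distributions are $(-1)$-concave. This family contains all log-concave and Student distributions, and requires no symmetry, isotropy or realizability.

Let $R^*$ be the optimal robust 0-1 risk of linear models. We show that stationary points of a calibrated ramp loss are optimal up to second order: for mirrored classes, a stationary point of risk $r$ below $1/2$ satisfies $r(1-r)\le R^*+\varepsilon$. For two arbitrary classes and any perturbation norm, we give a fully polynomial-time algorithm with robust risk $R^*+O((R^*)^2)+\varepsilon$ at the full perturbation radius. No efficient statistical query algorithm for linear models can improve the order of the quadratic term. In contrast, there is a distribution in the family with $R^*\le\varepsilon$ on which all decreasing convex losses incur robust risk at least $1-\varepsilon$. The positive results follow from a sharp Grünbaum-type inequality for centroids of sections.

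**Keywords:** surrogate loss, consistency, adversarial robustness, log-concave distribution

## 1. Introduction

An adversarially robust classifier must predict correctly on every small perturbation of a test point. Its performance is measured by the robust 0-1 loss, which is replaced by a surrogate during training. A good surrogate should be possible to minimize, and minimizing it should nearly minimize the robust 0-1 risk.

Bao, Scott and Sugiyama (2020) found a tension between these requirements for linear models. No convex margin loss is calibrated, whereas suitably shifted ramp and sigmoid losses are. Awasthi et al. (2021) then showed that calibration does not imply consistency, and recovered consistency in the realizable case $R^*=0$. Yet in the simulations of Bao et al., gradient descent on the nonconvex losses approaches $R^*$ on data that are not realizable. Neither the success of the losses nor that of the optimizer follows from calibration.

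In this work we identify a nonparametric family of distributions on which both can be explained. We ask only that each class be $(-1)$-concave. The Bayes classifier need not be linear, and the two classes need not be related to each other. Our results are the following.

- Convex losses fail on this family, even when the loss is tuned to the distribution and the labels are noiseless (Section 6).
- At a stationary point of a calibrated ramp risk, no linear classifier improves both class errors by more than a second-order amount. For mirrored classes this gives robust risk $R^*+(R^*)^2+O((R^*)^3)+\varepsilon$ at every stationary point whose risk is below $1/2$ (Section 7).
- Ramp-loss gradients yield robust risk $R^*+O((R^*)^2)+\varepsilon$ in time polynomial in the dimension and $1/\varepsilon$. The implied constant depends only on the class ratio (Section 9).
- A quadratic excess risk is unavoidable for efficient statistical query algorithms, already for log-concave classes (Section 10).

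The reason is geometric. The gradient of a ramp loss averages the examples in a slab, and we prove that such an average lies deep inside the distribution. If a hyperplane cuts off mass $r$, then every halfspace containing the centroid of its section has mass at least $r(1-r)$. Hence every classifier of robust risk below $r(1-r)$ classifies this centroid robustly, and the gradient acts as a noiseless training example.

As far as we know, this is the first fully polynomial-time guarantee for general log-concave classes whose approximation ratio tends to $1$ as $R^*\to0$. It appears to be new even without an adversary.

Sections 2 and 3 fix the setting and Section 4 reviews earlier work. The geometric inequality is in Section 5, and Sections 6–10 contain the results and examples. The main text gives proof sketches, and complete proofs are in the appendix.

## 2. Notation

Let $B_2(r)$ be the Euclidean ball of radius $r$, and let $a_\pm=\max\{\pm a,0\}$. An example is $(X,Y)\in B_2(1)\times\{\pm1\}$ with $X\in\mathbb R^d$. Put $Z=YX$, $\pi_y=\mathbb P(Y=y)>0$ and $\pi_{\min}=\min_y\pi_y$. A subscript $y$ on a probability, expectation or risk indicates conditioning on $Y=y$.

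For a linear model $x\mapsto\theta^\top x$ and a margin-based loss $\phi$, write
$$F_\theta(t)=\mathbb P(\theta^\top Z\le t),\qquad R_\phi(\theta)=\mathbb E[\phi(\theta^\top Z)].$$
The letter $C$ denotes universal constants. Running times count real arithmetic operations.

## 3. Robust Classification and Second-Order Consistency

The adversary picks a perturbation in $\gamma B\subseteq B_2(1)$, where $\gamma\ge0$ and $B$ is a symmetric compact convex set. Let $\|\theta\|_*=\max_{u\in B}\theta^\top u$. The *robust 0-1 risk* is
$$R(\theta)=\mathbb P\big(\exists u\in\gamma B:\ Y\theta^\top(X+u)\le0\big)=F_\theta(\gamma\|\theta\|_*),$$
and $R^*=\inf_\theta R(\theta)$. When $B=B_2(1)$ and $\|\theta\|_2=1$, this is the $\phi_\gamma$-risk of Bao et al. (2020). An intercept is obtained by appending a constant coordinate that $B$ does not perturb.

**Definition 1.** For $\kappa<0$, a probability measure $\mu$ is *$\kappa$-concave* if
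$$\mu\big((1-\lambda)A+\lambda A'\big)\ge\big((1-\lambda)\mu(A)^\kappa+\lambda\mu(A')^\kappa\big)^{1/\kappa}$$
for all $\lambda\in[0,1]$ and all compact sets $A,A'$ of positive measure.

Log-concave measures are $\kappa$-concave for every $\kappa<0$. A density $f$ on $\mathbb R^d$ defines a $(-1)$-concave measure when $f^{-1/(d+1)}$ is convex. Appendix A lists the facts we use about these measures.

**Assumption 1.** For each $y$, the law of $X$ given $Y=y$ is $(-1)$-concave.

We call a method *second-order consistent* on a family of distributions if it can attain $R^*+O((R^*)^2)+\varepsilon$ for every $\varepsilon>0$. Our bounds are expressed through
$$\Psi(p)=\begin{cases}\tfrac12\big(1-\sqrt{1-4p}\big)&\text{if }p\le 2/9,\\ 1&\text{otherwise.}\end{cases}$$
For $p\le 2/9$, the value $\Psi(p)\le1/3$ is the smaller root of $r(1-r)=p$. We have
$$\Psi(p)=p+p^2+O(p^3),\qquad \Psi(p)\le p+16p^2\quad\text{for all }p\ge 0. \tag{1}$$

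## 4. Related Work

For linear models, continuous surrogates are not consistent over all distributions (Awasthi et al., 2021). The quantitative bounds of Awasthi et al. (2022) contain minimizability gaps, which need not vanish. Consistency over all measurable functions was studied by Meunier et al. (2022) and characterized by Frank and Niles-Weed (2023). These results concern global minimization of the surrogate risk.

Efficient robust learning of halfspaces is possible for realizable data and under random label noise (Montasser et al., 2020). Without assumptions, Diakonikolas, Kane and Manurangsi (2020) shrink the radius and use time exponential in the inverse square of the shrinkage, and they give hardness results for proper learning.

The closest learning result is due to Zou, Frei and Gu (2021). For well-behaved isotropic marginals, and under conditions on the radius, they show that a nonconvex loss attains $O(R^*)$ for $\ell_2$ perturbations and $O(d^{1/4}R^*)$ for $\ell_\infty$ perturbations. They build on the stationary-point analysis of Diakonikolas, Kontonis, Tzamos and Zarifis (2020). Constant factors are also known for the non-robust problem under log-concave marginals (Awasthi, Balcan and Long, 2017; Zheng, 2026). Lange, Marcussen and Vasilyan (2026) learn more general robust classifiers in time $d^{\mathrm{poly}(1/\varepsilon)}$. These works restrict the marginal and allow adversarial labels, so their assumptions are incomparable with ours. Optimal linear classifiers for Gaussian classes were analyzed by Anderson and Bahadur (1962) and, with an adversary, by Dobriban et al. (2020).

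On the geometric side, Grünbaum (1960) bounded the mass of halfspaces containing the centroid of a convex body. Among hyperplanes through a point, the critical points of the cut-off volume are those whose section has that point as its centroid. This goes back to Dupin; see Patáková, Tancer and Wagner (2020). For *centrally symmetric* bodies, the section centroids at a given level bound a convex set (Meyer and Reisner, 1991). Extensions to symmetric measures give convexity of chance constraints and algorithms for floating bodies (Lagoa, Li and Sznaier, 2005; Bobkov, 2010; Anderson and Rademacher, 2020). Without symmetry this convexity fails, already for triangles; see the survey of Nagy, Schütt and Werner (2019). Theorem 2 determines how badly it can fail.

We borrow three techniques. The reduction from measures to convex bodies is due to Ball (1988) and was extended to heavy tails by Bobkov (2010). Averaging noisy examples into a clean update appears in Blum et al. (1998). The lower bound uses the hidden-direction construction of Diakonikolas, Kane and Stewart (2017).

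## 5. Centroids of Sections

Comparing two linear models involves only their two margins, so we state the inequality for a pair of random variables. Conditioning on $T=t$ refers to the version specified in Appendix A.

**Theorem 2.** Let $(T,S)$ be $(-1)$-concave, and let $t$ satisfy $r:=\mathbb P(T\le t)\in(0,1)$.

1. The mean $c=\mathbb E[S\mid T=t]$ exists, and
$$\min\{\mathbb P(S\le c),\ \mathbb P(S\ge c)\}\ge r(1-r).$$
2. If $p:=\mathbb P(S\le s)<r(1-r)$, then $s<c$ and
$$\mathbb E[(S-s)_-\mid T=t]\le\frac{p}{r(1-r)}\,\mathbb E[(S-s)_+\mid T=t].$$

*Proof (Sketch).* Move the mass along each ray from $(t,s)$ until it has unit density. The result is a planar convex body, and every sector keeps its mass. When $s=c$, the chord along $\{T=t\}$ is bisected by $(t,s)$. An elementary argument shows that a triangle is the worst case. ∎

**Remark (the bound is attained).** In the triangle with vertices $(0,0),(1,0),(0,1)$, the segment from $(0,0)$ to $(r,1-r)$ divides the area in the ratio $r:(1-r)$. The line through $(r,0)$ and $(0,1-r)$ contains its midpoint and cuts off the fraction $r(1-r)$.

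**Remark (the exponent $-1$ is optimal).** For $m\in(0,1)$, let $(V,W)$ have density $mv^{-2-m}$ on $\{v\ge1,\ 0\le w\le v\}$. This law is $(-1/m)$-concave. For $t\ge1$ we have $r=\mathbb P(W\ge t)=t^{-m}/(1+m)$ and $c=\mathbb E[V\mid W=t]=t(1+m)/m$. Thus
$$\mathbb P(V\ge c)/r=m^m(1+m)^{1-m}<1$$
by the AM–GM inequality, however small $r$ is.

## 6. Convex Surrogates are Not Second-Order Consistent

We begin with the negative result, in the Euclidean setting of Bao et al. (2020). Call a convex loss $\phi$ *decreasing* if it is nonincreasing on $[-1,1]$ and $\phi(\gamma)>\phi(1)$. The hinge, logistic and squared losses with nonnegative shifts are examples.

**Theorem 3.** Let $d=2$, $B=B_2(1)$ and $\gamma,\varepsilon\in(0,1)$. For each item below there is a distribution with $Y=\operatorname{sign}(X_1)$ and $R^*\le\varepsilon$, such that the conclusion holds for every decreasing convex $\phi$ and every minimizer $\theta$ of $R_\phi$ on the unit circle.

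1. The classes are $(-1)$-concave, and $R(\theta)\ge1-\varepsilon$.
2. The classes are uniform on convex polygons, and $R(\theta)>1.02\,R^*$.

*Proof (Sketch).* The gradient of a convex loss gives at least as much weight to points far on the wrong side as to points near margin $\gamma$. We place the far points so that they tilt every minimizer in one direction, while the robust risk improves in the other. ∎

These distributions satisfy Massart's condition with any parameter. The calibration of convex losses under that condition (Bao et al., 2020) therefore gives no approximation ratio at all. The theorem also covers nonzero minimizers of the adversarial training objective $\mathbb E\,\phi(\theta^\top Z-\gamma\|\theta\|_2)$ with the hinge or logistic loss. Indeed, the direction of such a minimizer minimizes a rescaled convex loss on the circle.

**Remark.** If $Z$ is log-concave, a tuned convex loss loses only a constant factor. Let a unit vector $\theta^*$ attain $R^*\in(0,1)$. Then $F_{\theta^*}(t)\le R^*e^{\lambda(t-\gamma)}$ for some $\lambda>0$. The loss $(1-\lambda(\alpha-\gamma))_+$ dominates the robust 0-1 loss and has risk at most $eR^*$ at $\theta^*$.

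## 7. Stationary Points of Nonconvex Surrogates

We consider the following losses.

**Assumption 2.** $\phi(\alpha)=\int_\alpha^\infty q(u)\,du$ for a log-concave probability density $q$.

The main example is the ramp loss of width $\rho>0$ placed at the perturbation radius:
$$\phi_{\gamma,\rho}(\alpha)=\min\{1,\ (\gamma+\rho-\alpha)_+/\rho\}.$$

Let $\Theta=\{\theta:\|\theta\|_*\le1\}$. We call $\theta\in\Theta$ *stationary* if $\theta^\top Z$ is nonconstant on each class and
$$\nabla R_\phi(\theta)^\top(\theta'-\theta)\ge0\quad\text{for all }\theta'\in\Theta.$$
The first condition ensures differentiability. The second says that $\theta$ is a fixed point of projected gradient descent.

**Theorem 4.** Let Assumptions 1 and 2 hold, let $\theta$ be stationary, and let $\theta'\in\Theta$.

1. If both classes are log-concave, then for some label $y$,
$$R_{\phi,y}(\theta')\ge R_{\phi,y}(\theta)\big(1-R_{\phi,y}(\theta)\big).$$
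2. If $\phi=\phi_{\gamma,\rho}$, then for some label $y$,
$$F_{\theta',y}(\gamma+\rho)\ge\min_{t\in[\gamma,\gamma+\rho]}F_{\theta,y}(t)\big(1-F_{\theta,y}(t)\big).$$

If the law of $Z$ itself is log-concave (for part 1) or $(-1)$-concave (for part 2), the inequality holds with $y$ omitted.

*Proof (Sketch).* The negative gradient is a positive combination of section centroids of the two classes. If the inequality failed for both labels, Theorem 2 would give $\theta'$ a larger margin than $\theta$ at all of these centroids. Then $\theta'-\theta$ would be a descent direction. ∎

The last sentence of the theorem applies in particular to *mirrored* classes, for which $Z$ is independent of $Y$.

**Corollary 5.** Let $Z$ be $(-1)$-concave. Let $\|\theta^*\|_*=1$, and suppose that $\theta^{*\top}Z$ has density at most $L$. Every stationary point $\theta$ of $\phi_{\gamma,\rho}$ with $F_\theta(\gamma+\rho)\le1/2$ satisfies
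$$R(\theta)\big(1-R(\theta)\big)\le R(\theta^*)+L\rho,\qquad\text{and hence}\qquad R(\theta)\le\Psi\big(R(\theta^*)+L\rho\big).$$

The bound does not depend on the dimension or the perturbation norm. For example, if $R(\theta^*)=5\%$ and the ramp is narrow enough, every such stationary point has robust risk below $5.3\%$.

For two unrelated classes, Theorem 4 places each stationary point near the optimal trade-off curve of the two class errors. It does not choose the best point of that curve. We do this in Section 9.

## 8. Examples

### 8.1 Losses

All three nonconvex losses of Bao et al. (2020) satisfy Assumption 2, with any shift and width. The density $q$ is uniform for the ramp loss, logistic for the sigmoid loss, and $2(1-u)$ on $[0,1]$ for the modified squared loss.

Now let $B=B_2(1)$ and $\gamma\in(0,1)$. The function $\eta\phi_{\gamma,\rho}(\alpha)+(1-\eta)\phi_{\gamma,\rho}(-\alpha)$ equals $1$ on $[-\gamma,\gamma]$ and is monotone on either side, so it is quasiconcave. Moreover $\phi_{\gamma,\rho}(\alpha)<1$ for $\alpha>\gamma$. Thus $\phi_{\gamma,\rho}$ meets the calibration condition of Bao et al. For this loss $\theta^\top\nabla R_\phi(\theta)\le0$, so critical points on the unit sphere satisfy our stationarity inequality.

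### 8.2 Distributions

Assumption 1 is preserved by conditioning on a large ball and rescaling. After such a truncation, it covers the following models.

- Two Gaussians with arbitrary means and covariances. The twonorm data of Bao et al. are a mirrored example.
- Uniform distributions on any two convex bodies.
- Multivariate Student classes with at least one degree of freedom, including Cauchy classes.
- Any log-concave marginal with labels from a halfspace, a logistic model or a probit model. Here each class density is a product of log-concave functions.

## 9. Second-Order Consistency in Polynomial Time

We assume that a maximizer $u(\theta)$ of $\theta^\top u$ over $B$ can be computed. It has a closed form for every $\ell_p$ ball.

**Theorem 6.** There is an algorithm with inputs $\varepsilon,\delta\in(0,1)$ and $L\ge2$ that has the following property. Let Assumption 1 hold, and let $\theta^*$ be any Euclidean unit vector such that $\theta^{*\top}Z$ has density at most $L$ on each class. With probability at least $1-\delta$, the output $\hat\theta$ satisfies
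$$R(\hat\theta)\le\sum_y\pi_y\Psi\big(R_y(\theta^*)\big)+\varepsilon\le R(\theta^*)+\frac{16}{\pi_{\min}}R(\theta^*)^2+\varepsilon.$$
The number of examples, operations and evaluations of $u(\cdot)$ is $\mathrm{poly}(d,1/\varepsilon,1/\delta,1/\pi_{\min},\log L)$.

*Proof (Sketch).* Guess a target error for each class. Given the current $\theta$, place a ramp at the corresponding quantile of its margin and average the examples on the slope. This average is a normalized minibatch gradient. If $\theta$ classifies it robustly, the target is met. Otherwise it is a counterexample to $\theta$, and Theorem 2 shows that $\theta^*$ classifies it robustly. The ellipsoid method can receive only $O(d^2\log(L/\varepsilon))$ such counterexamples. ∎

The output and the benchmark are evaluated at the same radius. The case $\gamma=0$ is standard classification.

## 10. The Quadratic Term is Necessary

A *statistical query* (SQ) algorithm with tolerance $\tau$ submits functions $\psi(x,y)\in[-1,1]$ and receives $\mathbb E\,\psi(X,Y)$ up to an error $\tau$. Gradient methods with bounded gradients of inverse-polynomial accuracy fit this model, whatever loss they use. So does the method of Section 9 when the one-dimensional marginals have polynomially bounded densities, because it needs only quantiles and slab averages.

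**Theorem 7.** Let $B=B_2(1)$ and $\gamma\in(0,1)$. For every $k\ge1$ there are $c,h_0>0$ such that the following holds for each $h\in(0,h_0)$ and all large $d$. Consider a randomized SQ algorithm that makes at most $\exp(d^{1/3})$ queries of tolerance $d^{-k}$ and outputs $\hat\theta\in\mathbb R^{d+1}$. There are a distribution with mirrored log-concave classes and $R^*\le h$, and a valid oracle for it, such that
$$R(\hat\theta)>R^*+ch^2$$
with probability at least $1/2$. Under this distribution, $\theta^\top Z$ has density at most $2d^5$ for every unit vector $\theta$.

Taking $\varepsilon=ch^2/2$ and $h$ small shows that no SQ algorithm of complexity $\mathrm{poly}(d,1/\varepsilon,L)$ can always find a linear model with risk $R^*+o((R^*)^2)+\varepsilon$.

*Proof (Sketch).* Give the first coordinate an exponential distribution. Its distribution function is concave on its support, so adding a small *bounded* centered variable to the margin lowers the risk by order $h^2$. Adding a Gaussian variable gains only $o(h^2)$. We hide one bounded direction among Gaussian directions by matching moments. ∎

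## 11. Conclusion

For $(-1)$-concave classes, ramp losses are tractable and second-order consistent for adversarially robust linear classification. Convex losses are not second-order consistent, and efficient SQ algorithms cannot do better than second order.

Some questions remain. We have not optimized the polynomial in Theorem 6, and Theorem 7 determines the order of the excess risk but not its constant. Our guarantees also do not cover classes that are only close to $(-1)$-concave, such as the advnorm data of Bao et al.

---

# Appendix

**Index.** Appendix A recalls facts about concave measures. Appendix B proves two lemmas used for Theorem 2. Appendix C proves the results in their order of appearance.

## A. Concave Measures

We use the following results of Borell (1975) and Brascamp and Lieb (1976). Convex functions may take the value $+\infty$.

- **(F1)** Affine maps and conditioning on convex sets preserve $\kappa$-concavity and log-concavity. Products of log-concave measures are log-concave.
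- **(F2)** Let $m>0$. A probability measure whose support has affine dimension $k\ge1$ is $(-1/m)$-concave if and only if it has a density $f$ on that affine subspace with $f^{-1/(k+m)}$ convex.
- **(F3)** If $g\ge0$ and $g^{-1/3}$ is convex on $\mathbb R^k\times\mathbb R$, then $z\mapsto\big(\int g(z,u)\,du\big)^{-1/2}$ is convex. Infinite integrals are allowed, by monotone convergence.

Definition 1 applied to half-lines gives one more fact.

- **(F4)** If a real random variable $S$ is $\kappa$-concave, then $s\mapsto\mathbb P(S>s)^\kappa$ is convex.

**Conditional laws.** Let $(T,S)$ be $(-1)$-concave and $0<\mathbb P(T\le t)<1$. If the support lies on a line, then $S$ is an affine function of $T$, and its law given $T=t$ is a point mass.

Otherwise take the density $f$ with $f^{-1/3}$ convex, and let $f_T(t)=\int f(t,s)\,ds$. The line $\{T=t\}$ meets the interior of $\{f>0\}$, so $f_T(t)>0$. Also $f_T(t)<\infty$: the function $f_T^{-1/2}$ is convex by (F3), and a zero of it would make $f_T$ nonintegrable. We use $f(t,\cdot)/f_T(t)$ as the conditional density. By (F2), this law is $(-1/2)$-concave.

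## B. Useful Lemmas

**Lemma 8.** If a real random variable $S$ is $(-1/2)$-concave, then $\mathbb E|S|<\infty$ and $\mathbb E|S|^{3/2}\le C(\mathbb E|S|)^{3/2}$.

*Proof.* We may assume that $S$ has a density. Choose $a>0$ with $\mathbb P(|S|>a)\le1/4$. By (F4), $H(s)=\mathbb P(S>s)^{-1/2}$ is convex, and it satisfies $H(-a)\le2/\sqrt3$ and $H(a)\ge2$. For $s\ge a$ it follows that
$$H(s)\ge2+\frac{s-a}{3a}\ge\frac{s}{3a}.$$
The same argument applies to $-S$, so $\mathbb P(|S|>s)\le18a^2/s^2$ for all $s>0$. Hence $\mathbb E|S|^{3/2}\le Ca^{3/2}$. By Markov's inequality we may now take $a=4\mathbb E|S|$. ∎

**Lemma 9.** Let $K$ be a convex body of area $1$ in the $(t,s)$-plane with the origin in its interior. Suppose that it meets $\{t=0\}$ in the segment $-a\le s\le b$. Let $r$ and $p$ be the areas of $K\cap\{t\le0\}$ and $K\cap\{s\le0\}$. Then
$$r(1-r)\le p\,\max\{1,\ b^2/a^2\}.$$

*Proof.* An area-preserving rescaling of the axes makes $a=1$. Let $K$ meet $\{s=0\}$ in the segment $-u_1\le t\le u_2$. Let $\Delta\subseteq K$ be the triangle with this base and apex $(0,-1)$. Its area is $|\Delta|=(u_1+u_2)/2\le p$.

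Let $s=b+kt$ be a supporting line of $K$ at $(0,b)$. Let $D$ be the part below this line of the cone with apex $(0,-1)$ generated by $\Delta$. The segment from the apex to any point of $K\cap\{s\ge0\}$ crosses the base of $\Delta$. Therefore $D$ contains both $\Delta$ and $K\cap\{s\ge0\}$, and
$$|K\setminus D|\le p-|\Delta|. \tag{2}$$

Let $D_1,D_2\in(0,\infty]$ be the areas of $D\cap\{t\le0\}$ and $D\cap\{t\ge0\}$. When bounded, each of these sets is a triangle with a vertical side of length $1+b$. Computing its width gives
$$\frac1{D_1}=\frac{2\,(1/u_1+k)_+}{(1+b)^2},\qquad\frac1{D_2}=\frac{2\,(1/u_2-k)_+}{(1+b)^2}.$$
Consequently,
$$\frac1{D_1}+\frac1{D_2}\ge\frac2{(1+b)^2}\Big(\frac1{u_1}+\frac1{u_2}\Big)\ge\frac4{(1+b)^2|\Delta|}. \tag{3}$$

The function $g(x,y)=(1/x+1/y)^{-1}$ is nondecreasing and $1$-Lipschitz in each argument. Replace the two halves of $K$ by their intersections with $D$, and use (2) and (3):
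$$r(1-r)=g(r,1-r)\le g(D_1,D_2)+|K\setminus D|\le\frac{(1+b)^2}4|\Delta|+p-|\Delta|.$$
Since $(1+b)/2\le\max\{1,b\}$ and $|\Delta|\le p$, the right side is at most $p\max\{1,b^2\}$. ∎

## C. Deferred Proofs

### C.1 Proof of Theorem 2

Suppose first that $S$ is an affine function of $T$. Then both probabilities in part 1 are at least $\min\{r,1-r\}$. In part 2 this forces $s<c$, so the left side is zero.

Assume now that $(T,S)$ has a density $f$ with $V=f^{-1/3}$ convex. The mean $c$ exists by Lemma 8. Let $(t,s)$ be an interior point of $\{f>0\}$, and translate it to the origin. Following Ball (1988), define
$$J(z)=2\int_0^\infty v f(vz)\,dv,\qquad K=\{z\in\mathbb R^2:J(z)\ge1\}.$$
The substitution $v=1/u$ gives
$$J(z)=2\int_0^\infty\big(uV(z/u)\big)^{-3}du.$$
The perspective $(z,u)\mapsto uV(z/u)$ is convex on $\{u>0\}$. By (F3), $J^{-1/2}$ is convex, and so is $K$.

The function $J$ is homogeneous of degree $-2$. Thus $K$ has radius $\sqrt{J(\omega)}$ in the unit direction $\omega$. Integration in polar coordinates shows that the area of $K$ in any sector at the origin equals the probability of that sector. In particular $K$ has area $1$. It contains a neighborhood of the origin because $f$ is bounded below there, and so it is bounded.

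Apply Lemma 9 to the closure of $K$. Its two areas are $r$ and $p=\mathbb P(S\le s)$, and
$$a^2=2f_T(t)\,\mathbb E[(S-s)_-\mid T=t],\qquad b^2=2f_T(t)\,\mathbb E[(S-s)_+\mid T=t].$$
We obtain
$$r(1-r)\le\mathbb P(S\le s)\,\max\Big\{1,\ \frac{\mathbb E[(S-s)_+\mid T=t]}{\mathbb E[(S-s)_-\mid T=t]}\Big\}. \tag{4}$$

The point $(t,c)$ is interior, and at $s=c$ the ratio in (4) equals $1$. Hence $\mathbb P(S\le c)\ge r(1-r)$. Replacing $S$ by $-S$ completes part 1.

In part 2, part 1 implies $s<c$. If $(t,s)$ is interior, the claim follows from (4). Otherwise $S\ge s$ almost surely given $T=t$, and the left side is zero. ∎

### C.2 Proof of Theorem 3

**A common construction.** Let $(T,S)$ be bounded and have a density. Suppose that $\mathbb P(T\le0)>0$ and
$$\mathbb E[S\,\mathbf 1_{\{T\le\beta\}}]<0\quad\text{whenever }\mathbb P(T\le\beta)>0. \tag{5}$$
For small $\eta>0$ put $Z=(\gamma+\eta^3T,\ \eta S)$, so that $0<Z_1$ and $Z_1+|Z_2|<1$. Let $Y$ be an independent uniform sign and $X=YZ$. Then $Y=\operatorname{sign}(X_1)$.

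Let $\phi$ be a decreasing convex loss and put $w(t)=-\phi'(\gamma+\eta^3t)$, using left derivatives. On the range of $T$, the function $w$ is nonnegative, nonincreasing, and positive for $t\le0$. Its superlevel sets are left half-lines, so (5) gives
$$\mathbb E[w(T)S]=\int_0^\infty\mathbb E[S\,\mathbf 1_{\{w(T)>\lambda\}}]\,d\lambda<0.$$
Every unit vector $\theta$ satisfies $\theta^\top Z\le Z_1+\theta_2Z_2$. If $\theta_2>0$, monotonicity and convexity yield
$$R_\phi(\theta)\ge\mathbb E\,\phi(Z_1+\theta_2Z_2)\ge R_\phi(e_1)-\theta_2\eta\,\mathbb E[w(T)S]>R_\phi(e_1).$$
Every minimizer therefore has $\theta_2\le0$, and it satisfies
$$R(\theta)\ge\mathbb P(Z_1+\theta_2Z_2\le\gamma)\ge\inf_{k\le0}\mathbb P(T+kS\le0). \tag{6}$$

On the other hand, fix $k$. The unit vector $(\sqrt{1-\eta^4k^2},\,\eta^2k)$ has margin $\gamma+\eta^3(T+kS)+O(\eta^4)$. Hence
$$\limsup_{\eta\to0}R^*\le\mathbb P(T+kS\le0). \tag{7}$$

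**Part 1.** Let $M=e^{2/\varepsilon}$. Let $(V,W)$ have density proportional to $v^{-3}$ on $\{1\le v\le M,\ 0\le w\le v\}$, which is $(-1)$-concave by (F2). Put $T=-W$ and $S=2/\varepsilon-V$.

The density of $V$ is proportional to $v^{-2}$, so $\mathbb EV>\log M=2/\varepsilon$. Conditioning on $W\ge w$ reweights $V$ by a nondecreasing function, which cannot lower its mean. This proves (5).

The event $\{V<1/\varepsilon\}$ has probability greater than $1-\varepsilon$. On this event $T+S>0$, while $T+kS\le0$ for every $k\le0$. The claim follows from (6) and from (7) with $k=1$.

**Part 2.** For large $M$, let $(V,S)$ be uniform on the polygon
$$0\le v\le M,\qquad-2-v\le s\le\min\{6v-2,\ 5-v\},$$
and put $T=V-1$. For $0<\beta\le1$, the integral of $s$ over the part $\{v\le\beta\}$ is $35\beta^3/6-7\beta^2<0$. For $1\le\beta\le M$, it is
$$-\frac76+7\int_1^\beta\Big(\frac32-v\Big)dv\le-\frac76+\frac78<0.$$
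This proves (5).

Let $r=\mathbb P(T\le0)$. The region $\{T\le0\}$ has area $7/2$, so $r\to0$ as $M\to\infty$. Since $\mathbb E[S\mid T=0]=1/2$, we have $\mathbb E[T+kS\mid T=0]\le0$ for $k\le0$. Theorem 2 and (6) give $R(\theta)\ge r(1-r)$.

The region $\{T+S/22\le0\}$ lies in the triangle of the $(v,s)$-plane with vertices $(0,-2)$, $(8/7,-22/7)$ and $(6/7,22/7)$. This triangle has area $24/7$, so (7) gives $\limsup R^*\le48r/49$. As $49/48>1.02$, it suffices to take $M$ large and then $\eta$ small. ∎

### C.3 Proof of Theorem 4 and Corollary 5

The loss is Lipschitz, $Z$ is bounded, and $\theta^\top Z$ has a density on each class by (F2). Dominated convergence gives
$$\nabla R_\phi(\theta)^\top(\theta'-\theta)=-\sum_y\pi_y\,\mathbb E_y\big[q(\theta^\top Z)\,(\theta'-\theta)^\top Z\big]. \tag{8}$$
We show that the $y$-th expectation is positive whenever the asserted inequality fails for $y$. Failure for both labels would then contradict stationarity. The same argument with one component proves the last sentence of the theorem.

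**Part 1.** Work conditionally on $Y=y$. Let $\xi$ have density $q$ and be independent of $Z$. Put
$$T=\theta^\top Z-\xi,\qquad S=\theta'^\top Z-\xi.$$
The pair $(T,S)$ is log-concave by (F1). Moreover $R_{\phi,y}(\theta)=\mathbb P(T\le0)$ and $R_{\phi,y}(\theta')=\mathbb P(S\le0)$.

Suppose that the inequality fails. Both distribution functions are continuous, so there is $s>0$ such that
$$\mathbb P(S\le2s)<\mathbb P(T\le t)\,\mathbb P(T>t)\quad\text{for all }|t|\le s.$$
Theorem 2 gives $\mathbb E[S-T\mid T=t]\ge s$ for these $t$. Multiplying by the density of $T$, we find that for almost every such $t$,
$$\mathbb E_y\big[q(\theta^\top Z-t)\,(\theta'-\theta)^\top Z\big]\ge s\,\mathbb E_y\big[q(\theta^\top Z-t)\big].$$
Both sides are continuous in $t$, because $q$ is bounded with at most two discontinuities and $\theta^\top Z$ has a density. The inequality therefore holds at $t=0$. There the expectation on the right is the density of $T$ at an interior point of its support, which is positive.

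**Part 2.** Here $q$ is uniform on $I=[\gamma,\gamma+\rho]$. Put $T=\theta^\top Z$ and $S=\theta'^\top Z$. Suppose that the inequality fails for $y$. Then $0<F_{\theta,y}<1$ on $I$, so $\mathbb P_y(T\in I)>0$. By Theorem 2,
$$\mathbb E_y[S\mid T=t]>\gamma+\rho\ge t\quad\text{for all }t\in I.$$
Hence $\mathbb E_y[(S-T)\mathbf 1_{\{T\in I\}}]>0$, as required.

**Corollary 5.** The function $r(1-r)$ increases on $[0,1/2]$, and $R(\theta)\le F_\theta(\gamma)\le F_\theta(\gamma+\rho)\le1/2$. Part 2 with $\theta'=\theta^*$ gives
$$R(\theta)\big(1-R(\theta)\big)\le F_{\theta^*}(\gamma+\rho)\le R(\theta^*)+L\rho.\qquad∎$$

### C.4 Proof of Theorem 6

We first show that a slab average has the right sign, with a sample size that does not depend on the scale of the data.

**Lemma 10.** Let $(T,S)$ be $(-1)$-concave, let $S$ have density at most $L$, and put $p=\mathbb P(S\le0)$. Let $\eta>0$, and let $I$ be an interval with $\mathbb P(T\in I)>0$ and
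$$\mathbb P(T\le t)\,\mathbb P(T>t)\ge p+\eta\quad\text{for all }t\in I.$$
Then the average of $n$ independent draws of $S$ given $T\in I$ is at least $\eta/(2L)$, except with probability $C\eta^{-9/2}n^{-1/2}$.

*Proof.* Let $a$ be the smallest number with $\mathbb P(S\le a)=p+\eta$. Then $a\ge\eta/L$. Fix $t\in I$ and put $c=\mathbb E[S\mid T=t]$. Part 1 of Theorem 2 gives $c\ge a$ and $\mathbb P(S>c)\ge\eta$.

The function $H(s)=1/\mathbb P(S>s)$ is convex by (F4), and $H(a)-H(0)\ge\eta$. Therefore
$$\frac1\eta\ge H(c)-H(0)\ge\frac ca\,\eta,$$
which gives $c\le a/\eta^2$.

Since $p/(p+\eta)\le1-\eta$, part 2 of Theorem 2 with $s=0$ gives
$$\mathbb E[S_-\mid T=t]\le(1-\eta)\,\mathbb E[S_+\mid T=t].$$
Thus $\mathbb E[|S|\mid T=t]\le2c/\eta\le2a/\eta^3$. Apply Lemma 8 to each conditional law and average over $t\in I$:
$$\mathbb E[S\mid T\in I]\ge a,\qquad\mathbb E[|S|^{3/2}\mid T\in I]\le Ca^{3/2}\eta^{-9/2}.$$

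For independent centered variables $U_i$, von Bahr and Esseen (1965) proved that $\mathbb E|\sum_iU_i|^{3/2}\le2\sum_i\mathbb E|U_i|^{3/2}$. By Markov's inequality, the average deviates from its mean by more than $a/2$ with probability at most $C\eta^{-9/2}n^{-1/2}$. ∎

**The algorithm.** Put
$$\eta=\frac\varepsilon{240},\qquad\sigma=\frac\eta{2L},\qquad N=\big\lceil2d(d+1)\log(4/\sigma)\big\rceil+1,\qquad m=\big\lceil C(N/\delta)^2\eta^{-10}\big\rceil,$$
where $C$ is sufficiently large.

A *target* $(t_+,t_-)$ assigns to each class either a multiple of $\eta$ in $(0,1/2]$ or the symbol "ignore". For each target, run the central-cut ellipsoid method from $B_2(2)$ for at most $N$ rounds. In a round with center $\theta$, do the following for each class $y$ that is not ignored.

1. Set $T=\theta^\top Z$. If this is constant on the class, use any nonconstant coordinate of $Z$ as $T$ instead. By (F2), two examples detect constancy almost surely.
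2. Draw $m$ fresh examples of the class. Let $I$ be the interval between the empirical quantiles of $T$ at levels $t_y+\eta$ and $t_y+4\eta$.
3. Draw $m$ further examples of the class. Let $z_y$ be the average of those $Z$ with $T\in I$. Abandon the run if there are none.

If $\theta^\top z_y>\gamma\|\theta\|_*$ for every such $y$, record $\theta$ as a candidate and end the run. Otherwise choose a violating $y$, put $z=z_y-\gamma u(\theta)$, and cut with the halfspace $\{\theta':\theta'^\top z\ge\theta^\top z\}$.

Finally, estimate the robust risk of all $O(\eta^{-2})$ candidates within $\eta$ on a fresh sample, and output the best one. Examples of a given class are obtained by rejection sampling. The stated complexity bound follows.

**The right target.** Let $p_y=R_y(\theta^*)$. Consider the target that ignores $y$ when $p_y>2/9$ and otherwise has
$$\Psi(p_y)+4\eta\le t_y<\Psi(p_y)+5\eta.$$
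Then $t_y+5\eta\le1/3+10\eta\le3/8$. The derivative of $r(1-r)$ is at least $1/4$ on $[0,3/8]$, so
$$r(1-r)\ge p_y+\eta\quad\text{for all }r\in[t_y,\ t_y+5\eta]. \tag{9}$$

Fix a round of this run and a class that is not ignored, and condition on the past. By the Dvoretzky–Kiefer–Wolfowitz inequality, the true levels of the two empirical quantiles are within $\eta$ of their nominal levels, except with probability $2e^{-m\eta^2/2}$. In that case $\mathbb P_y(T\in I)\ge\eta$, and $\mathbb P_y(T\le t)\in[t_y,t_y+5\eta]$ for $t\in I$. Step 3 then averages at least $\eta m/2$ points, except with probability $e^{-\eta m/8}$.

By (9), Lemma 10 applies to $S=\theta^{*\top}Z-\gamma\|\theta^*\|_*$. It gives
$$\theta^{*\top}z_y-\gamma\|\theta^*\|_*\ge\sigma, \tag{10}$$
except with probability $C\eta^{-5}m^{-1/2}$. By the choice of $m$, all these events hold throughout the run with probability at least $1-\delta/2$. Assume that they do.

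**Termination.** Every cut vector satisfies $\|z\|_2\le2$ and $\theta^\top z\le0$. It also satisfies $\theta^{*\top}z\ge\sigma$, by (10) and $\theta^{*\top}u(\theta)\le\|\theta^*\|_*$. Hence the ball of radius $\sigma/2$ around $\theta^*$ survives every cut.

Each central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$ (Grötschel, Lovász and Schrijver, 1988). There can thus be at most $2d(d+1)\log(4/\sigma)<N$ cuts, and the run records a candidate $\theta$.

**Quality.** For a class that is not ignored, the candidate satisfies $\theta^\top z_y>\gamma\|\theta\|_*$. If $\theta^\top Z$ is constant on the class, then $R_y(\theta)=0$. Otherwise $\theta^\top z_y\in I$, and
$$R_y(\theta)\le F_{\theta,y}(\theta^\top z_y)\le t_y+5\eta\le\Psi(p_y)+10\eta.$$
For an ignored class, $R_y(\theta)\le1=\Psi(p_y)$. The final selection loses at most $2\eta$, with failure probability $\delta/2$. This proves the first inequality of the theorem. The second follows from (1) and $p_y\le R(\theta^*)/\pi_{\min}$. ∎

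### C.5 Proof of Theorem 7

**A bounded log-concave variable with Gaussian moments.** Let $m=\lceil8k\rceil$, and let $g$ be the standard Gaussian density. Choose smooth functions $\psi_0,\dots,\psi_m$ supported in $[-1,1]$ with $\int x^i\psi_j(x)\,dx=\mathbf 1_{\{i=j\}}$ for $0\le i,j\le m$. For $b>1$ put $a_j=\int_{|x|>b}x^jg(x)\,dx$. The function
$$\Big(g+\sum_{j=0}^ma_j\psi_j\Big)\mathbf 1_{[-b,b]}$$
has the same moments of orders $0,\dots,m$ as $g$.

As $b\to\infty$, the perturbation tends to zero in $C^2[-1,1]$, while $(\log g)''=-1$. For some $b=b(k)$, the function is therefore a log-concave density. Let $A$ have this density. Then $|A|\le b$, $\mathbb EA=0$ and $\mathbb EA^2=1$.

**The distributions.** Let $E$ be a standard exponential variable, $W\in\mathbb R^d$ a random vector and $Y$ a uniform sign, all independent. Put
$$Z=\big(\gamma+d^{-5}(E-h),\ d^{-2}W\big),\qquad X=YZ.$$
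Under $\mathbb P^0$, the vector $W$ is standard Gaussian. Under $\mathbb P^v$, for a unit vector $v$, the component $v^\top W$ is distributed as $A$. The orthogonal component is an independent standard Gaussian.

In all cases $Z$ is log-concave with covariance at least $d^{-10}I$. A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation, so every unit marginal has density at most $d^5$.

We condition each law on the convex event $\{E\le d,\ \|W\|_2\le d\}$, which has probability $1-O(e^{-d})$. For large $d$ this gives $Z\in B_2(1)$, $Z_1>0$ and the density bound $2d^5$. Conditioning changes bounded expectations by $O(e^{-d})$, so we compute with the unconditioned laws.

**The optimum under $\mathbb P^v$.** Let $\zeta=d^{-3}h/b$ and $\theta=(\sqrt{1-\zeta^2},\ \zeta v)$. When $0<Z_1\le1$,
$$\theta^\top Z\ge\gamma+d^{-5}\big(E-h+hA/b-1/d\big).$$
Since $h-hA/b\ge0$, we obtain
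$$R^*\le1-e^{-h}\,\mathbb E e^{hA/b}+O(1/d)=1-e^{-h}-\frac{h^2}{2b^2}+O(h^3+1/d). \tag{11}$$
In particular, $R^*\le h$ when $h$ is small and $d$ is large.

**Every classifier under $\mathbb P^0$.** Let $\theta$ be a unit vector and $G$ a standard Gaussian variable. Since $\theta_1Z_1\le Z_1$, there is $s\ge0$ such that
$$R(\theta)\ge Q(h,s):=\mathbb E\big[\big(1-e^{-h(1+sG)}\big)_+\big].$$
If $s\le1/(2b)$, dropping the positive part gives $Q(h,s)\ge1-e^{-h+h^2/(8b^2)}$.

If $s\ge1/(2b)$, we claim that $Q(h,s)\ge h$ for all small $h$, uniformly in $s$. Otherwise there are $h_n\to0$ and $s_n\to s\in[1/(2b),\infty]$ with $Q(h_n,s_n)<h_n$. Fatou's lemma gives
$$\liminf_nQ(h_n,s_n)/h_n\ge\mathbb E(1+sG)_+>1,$$
where the expectation is infinite if $s=\infty$. This is a contradiction.

Thus, under $\mathbb P^0$ and for small $h$, every $\theta$ satisfies
$$R(\theta)\ge1-e^{-h}-\frac{h^2}{8b^2}-O(h^3+e^{-d}). \tag{12}$$

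**Queries do not reveal $v$.** Let $\ell$ be the density of $A$ relative to the standard Gaussian. It is bounded, and moment matching gives an orthonormal Hermite expansion $\ell-1=\sum_{j>m}\ell_jH_j$. Put $\chi=\sum_{j>m}\ell_j^2$ and $D_v=\ell(v^\top W)-1$. Then
$$\big|\mathbb E^0[D_vD_{v'}]\big|=\Big|\sum_{j>m}\ell_j^2\,(v^\top v')^j\Big|\le\chi\,|v^\top v'|^{m+1}.$$

Hoeffding's inequality for random sign vectors shows that there is a set $\mathcal V$ of $\lfloor e^{\sqrt d/8}\rfloor$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Let $\tau=d^{-k}$. Suppose that a query $\psi$ satisfies $\mathbb E^v\psi-\mathbb E^0\psi>\tau/2$ for $n$ vectors $v\in\mathcal V$. Summing over these vectors and applying the Cauchy–Schwarz inequality gives
$$(n\tau/2)^2\le\mathbb E^0\Big[\Big(\sum_vD_v\Big)^2\Big]\le n\chi+n^2\chi\,d^{-(m+1)/4}.$$
Since $d^{-(m+1)/4}=o(\tau^2)$, we get $n\le8\chi/\tau^2$ for large $d$. The same bound holds for the opposite sign.

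**Conclusion.** Let the oracle for $\mathbb P^v$ answer with the expectation under $\mathbb P^0$ whenever that answer is valid. Fix the random bits of the algorithm and run it with the answers from $\mathbb P^0$. Treat the robust 0-1 loss of its output $\hat\theta$ as one more query.

All these answers are valid for every $v\in\mathcal V$, with at most $16\chi d^{2k}(e^{d^{1/3}}+1)=o(|\mathcal V|)$ exceptions. For each remaining $v$, the algorithm produces the same output under $\mathbb P^v$, and the risk of that output is within $\tau$ of its risk under $\mathbb P^0$. By (11) and (12), under $\mathbb P^v$,
$$R(\hat\theta)-R^*\ge\frac{3h^2}{8b^2}-O(h^3+1/d)>\frac{h^2}{4b^2}$$
for small $h$ and large $d$. Averaging over the random bits gives a vector $v$ for which this occurs with probability at least $1/2$. The theorem follows with $c=1/(4b^2)$. ∎
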